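# Risk-Sensitive Reinforcement Learning from Returns Alone: A Classification of All Monetary Risk Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study risk-sensitive Reinforcement Learning (RL) in tabular Markov Decision Processes (MDPs) where each episode reveals its states, its actions and only the *sum* of its rewards. We determine exactly which law-invariant monetary risk measures admit regret $\mathrm{poly}(S,A,H)K^{1-c}$ on every bounded range of returns, with $S$ states, $A$ actions, horizon $H$ and $K$ episodes. They are the ones that are learnable in a two-armed bandit and are determined by $n$ moments up to an error $e^{-\Omega(n)}$. There are no intermediate rates. Every learnable risk measure attains its two-armed minimax regret up to a factor $\mathrm{poly}(S,A,H)K^\theta$, for any $\theta>0$, and the Lipschitz ones attain $\widetilde O(\mathrm{poly}(S,A,H)\sqrt K)$. As a consequence, the expectation is the only coherent risk measure that can be learned from returns.

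## 1 Introduction

RL usually judges a policy by its expected return. When rare bad outcomes matter, the expectation is replaced by a risk measure $\rho$. The standard example is the Conditional Value at Risk,
$$\mathrm{CVaR}_\tau(X)=\sup_b\{b-\tau^{-1}\mathbb E(b-X)^+\}.$$
Wang, Kallus and Sun (2023), henceforth WKS, showed that tabular CVaR RL is about as hard as a multi-arm bandit (MAB) with $SA$ arms. Their algorithm carries a budget from which it subtracts each reward. The budget needs no exploration, because the rewards are observed and their distributions are known. WKS close by asking for optimal regret under other risk measures.

We take up that question when reward distributions are unknown and only the return is observed, as when a route is timed end to end. For the expectation, this costs only polynomial factors (Efroni et al., 2021). For a risk measure, the learner must predict the distribution of a new sum from the distributions of old sums. We classify all law-invariant monetary risk measures in this model, with no convexity or smoothness assumption.

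We start with lower bounds. Any two distributions that share $n$ moments but differ in risk can be turned into a small MDP that hides its best policy for $e^{\Omega(\sqrt n)}$ episodes, provided the difference is not too small. For every coherent risk measure except the expectation, we construct such pairs with a difference of $\Omega(n^{-2})$.

We then propose Moment-UCB and prove that moments are the only obstacle beyond those already present in bandits. If $O(\log(1/\varepsilon))$ moments determine $\rho$ to accuracy $\varepsilon$, hiding the rewards does not change the exponent of $K$ in the minimax regret. Estimating that many moments directly would amplify the noise by a power of $K$. Our main technical step avoids this loss. Once a crude estimate is available, the remaining error is almost *linear* in features of polynomial dimension, and the amplification enters only through its logarithm.

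### 1.1 Related Literature

**Risk-sensitive RL with observed rewards:** Bastani et al. (2022) proved regret bounds for Lipschitz weightings of the quantile function. WKS obtained the optimal CVaR rate under a density assumption, which Chen (2026) removed for the leading term. Wang et al. (2024) treat optimized certainty equivalents, and Chen et al. (2024) treat Lipschitz risk measures. Ayyagari and Dukkipati (2021) optimize the CVaR of a sum in combinatorial bandits. In all of these works the individual rewards are seen.

**RL from returns:** Our feedback model is that of Efroni et al. (2021), who prove $\sqrt K$ regret for the expectation. Jia et al. (2025) and Chen et al. (2025) study it with function approximation. Exponential lower bounds are known for generalized linear rewards (Chen et al., 2025) and for non-additive outcomes (Ren and Xie, 2026). Our hard instances are tabular and additive, so their difficulty comes from the risk measure.

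**Techniques:** The Hellinger modulus is due to Donoho and Liu (1991), and the use of moment matching in lower bounds follows Lepski et al. (1999). Our construction builds on the classical failure of cancellation for convolutions (Feller, 1971, XV.2). The algorithm uses pairwise tests in the style of Birgé (2006), and its analysis uses the bucketing argument of Russo and Van Roy (2013).

## 2 Problem Setup

A *risk measure* is a real function $\rho$ of the law of a bounded random variable that is monotone and satisfies $\rho(X+c)=\rho(X)+c$. Larger is better. These axioms give $|\rho(X)-\rho(X')|\le\|X-X'\|_\infty$. We call $\rho$ *coherent* if it is also concave and positively homogeneous in $X$.

The MDP has a fixed initial state, an unknown kernel $P^\star$ and unknown reward distributions $R^\star(s,a)$ on $[0,1]$. At step $h$, the reward $r_h\sim R^\star(s_h,a_h)$ and the state $s_{h+1}\sim P^\star(s_h,a_h)$ are drawn independently. As in WKS, the MDP is *normalized*: the return $Y=\sum_{h=1}^Hr_h$ lies in $[0,1]$ almost surely under every policy.

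The learner sees the path $z=(s_1,a_1,\dots,s_{H+1})$ as it unfolds and sees $Y$ at the end. A policy is a deterministic map from state-action histories to actions. The learner may draw its policy $\pi_k$ at random, and is charged for the policy drawn. If $F^\pi$ is the return distribution of $\pi$, then
$$\mathrm{Regret}(K)=\sum_{k=1}^K\Big(\max_\pi\rho(F^\pi)-\rho(F^{\pi_k})\Big).$$
Let $\mathfrak R_\rho(S,A,H,K)$ be the minimax expected regret, and let $\mathfrak R^{\rm MAB}_\rho(K)=\mathfrak R_\rho(1,2,1,K)$.

Returns in $[0,B]$ correspond to the risk measure $\rho_B(X)=\rho(BX)/B$. We say that $\rho$ is **learnable from returns** if for every $B>0$ there are $C,c>0$ such that
$$\mathfrak R_{\rho_B}(S,A,H,K)\le C(SAH)^CK^{1-c}\quad\text{for all }S,A,H,K.$$

Two moduli govern our results. In both, $F$ and $G$ range over distributions on $[0,1]$:
$$\omega_{\rm Hel}(t)=\sup\{|\rho(F)-\rho(G)|:\mathrm{Hel}(F,G)\le t\},$$
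$$\omega_{\rm mom}(n)=\sup\{|\rho(F)-\rho(G)|:F,G\text{ have the same first }n\text{ moments}\}.$$
For $\alpha\in(0,1]$, we call $\rho$ *$(C_0,\alpha)$-Hölder* if $|\rho(F)-\rho(G)|\le C_0\|F-G\|_1^\alpha$ for all such $F,G$. It is *Lipschitz* if $\alpha=1$.

**Notation:** We write $\mathrm{Hel}^2(F,G)=\int(\sqrt{dF}-\sqrt{dG})^2$, so that $\mathrm{Hel}^2\le\|F-G\|_1\le2\,\mathrm{Hel}$. We abbreviate $\int q\,dF$ as $Fq$ and assume $K\ge3$.

## 3 Lower Bounds

We begin with the bandit benchmark. Complete proofs for this section are in Appendix B.

**Proposition 3.1.** *Every risk measure has $\mathfrak R_\rho^{\rm MAB}(K)\ge\frac K4\,\omega_{\rm Hel}\big(1/(3\sqrt K)\big)$.*

A learnable risk measure is therefore Hölder. The next obstacle is specific to hidden rewards.

**Theorem 3.2.** *Let $\rho$ be $(C_0,\alpha)$-Hölder. There are $c,C>0$, depending only on $C_0$ and $\alpha$, with the following property. Let $A,m\ge2$, $n\ge m^2$ and $Q=\min\{A^m,e^{n/m}\}\ge C$. Suppose two distributions on $[\frac14,\frac34]$ have the same first $n$ moments and their risks differ by $g\ge Q^{-c}$. Then for all $K\le Q^c$,*
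$$\mathfrak R_\rho(m+3,\,A,\,m+1,\,K)\ge c\,g^{4+2/\alpha}K.$$
*This holds even if the transitions are known.*

*Proof sketch.* The difference of the two distributions is essentially a sum of high-frequency waves. By a hybrid argument, a single wave improves $\rho$ against some background distribution. We spread that wave over $m$ rewards so that it survives convolution only when all $m$ actions are correct. All other action sequences give almost the same return distribution. ∎

Positive homogeneity supplies the required pairs.

**Theorem 3.3.** *Let $\rho\ne\mathbb E$ be coherent, or Lipschitz and positively homogeneous. Then $\omega_{\rm mom}(n)\ge c_\rho n^{-2}$ for some $c_\rho>0$ and all $n\ge1$.*

*Proof sketch.* Take $Z$ with $\rho(Z)\ne\mathbb EZ$. Light upper tails of length $O(n^2)$ can make $Z$ and the constant $\mathbb EZ$ agree in $n$ moments while barely changing their risks. We then rescale. ∎

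## 4 Risk-Sensitive RL from Returns

### 4.1 Test Functions

Fix $n\ge1$ and $\lambda\in(0,\frac1{10}]$, and set
$$M=4n+\lceil\log_2K\rceil,\qquad J=\lceil\lambda^{-1}\log(144/\lambda)\rceil.$$
Let $\mathcal Q$ be the set of functions $q(y)=\sum_{j=0}^Mc_je^{j\lambda y}$ with $|q|\le1$ on $[0,1]$. We use exponentials because their expectations multiply along a path. For distributions on $[0,1]$, define
$$D(F,G)=\max_{q\in\mathcal Q}\{Gq-Fq-Fq^2\}\in[0,2].$$
This divergence is jointly convex. It acts as a squared Hellinger distance that sees only low-order moments.

For a reward model $R$ and a path $z$, let $F_z^R=R(s_1,a_1)*\cdots*R(s_H,a_H)$. Call $z$ *admissible* for $R$ if $F^R_z$ is supported on $[0,1]$. Let $F^{P,R,\pi}$ be the return distribution of $\pi$ in the model $(P,R)$.

### 4.2 Moment-UCB

Let $\mathcal R$ be the finite set of reward models in which each $R(s,a)$ has at most $2M+1$ atoms, whose locations and masses are multiples of $\eta=1/(12HM^2K)$. For $R,R'\in\mathcal R$, let $q_z^{R,R'}$ attain $D(F_z^R,F_z^{R'})$ if $z$ is admissible for both, and let it be $0$ otherwise. Set
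$$\gamma=2+5\log(2K|\mathcal R|^2),\qquad L=\log(2S^2AHK^2).$$

**Algorithm 1 (Moment-UCB).** In episode $k=1,\dots,K$:

1. Compute the counts $N_k(s,a)=1\vee\#\{\text{earlier visits to }(s,a)\}$ and the empirical kernel $\widehat P_k$. Let $\mathcal P_k$ contain the kernels with $\mathrm{Hel}^2(P(s,a),\widehat P_k(s,a))\le9SL/N_k(s,a)$ at all visited pairs.
2. For $R,R'\in\mathcal R$, writing $q_i=q_{z_i}^{R,R'}$, compute
$$T_k(R,R')=\sum_{i<k}\Big(F_{z_i}^{R'}q_i-q_i(Y_i)-\tfrac12q_i(Y_i)^2\Big).$$
3. Let $\mathcal R_k$ contain those $R'$ for which $z_1,\dots,z_{k-1}$ are admissible and $\max_RT_k(R,R')\le\gamma$.
4. Choose a normalized $(P_k,R_k)\in\mathcal P_k\times\mathcal R_k$ and a policy $\pi_k$ that maximize $\rho(F^{P,R,\pi})$ up to $1/K$. If there is no such model, choose any policy.
5. Play $\pi_k$ and observe $(z_k,Y_k)$.

**Theorem 4.1.** *Let $\Gamma=(SAHMJ)^C$ for a suitable absolute constant $C$, and let $\Xi=\Gamma\,(e^{4\lambda M}+(SA)^J)$. For every risk measure, Moment-UCB satisfies*
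$$\mathbb E\,\mathrm{Regret}(K)\le3K\omega_{\rm mom}(n)+33K\,\omega_{\rm Hel}\big(\sqrt{\Xi/K}\big).$$
*If $\rho$ is Lipschitz with constant $C_0$, then also*
$$\mathbb E\,\mathrm{Regret}(K)\le3K\omega_{\rm mom}(n)+66C_0\sqrt{\Gamma(SA)^JK}+2C_0\Gamma e^{4\lambda M}.$$

*Proof sketch.* The quantity $\log\mathbb E[e^{j\lambda Y}\mid z]$ is linear in the visit counts of $z$. Outside $\Gamma e^{4\lambda M}$ episodes, every surviving model predicts it to within $e^{-\lambda M}$. A Taylor expansion of order $J$ then makes the prediction error of each $q\in\mathcal Q$ bilinear in the path and the model. A potential argument bounds the total divergence, and duality converts divergence into risk. Appendix C gives the complete proof. ∎

The order $J$ depends only on $\lambda$. Taking $\lambda$ to be a small constant therefore buys any constant multiple of $\log K$ moments at a polynomial price in $SA$.

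## 5 The Classification

**Theorem 5.1.** *A risk measure $\rho$ is learnable from returns if and only if, for every $B>0$, the moduli of $\rho_B$ satisfy*
$$\text{(H)}\ \ \omega_{\rm Hel}(t)\le Ct^c\qquad\text{and}\qquad\text{(M)}\ \ \omega_{\rm mom}(n)\le Ce^{-cn}$$
*for some $C,c>0$. Moreover, if $\rho$ satisfies (M), then for every $\theta>0$ there is a $C'$ such that*
$$\mathfrak R_\rho(S,A,H,K)\le C'(SAH)^{C'}K^\theta\;\mathfrak R_\rho^{\rm MAB}(K).\tag{1}$$
*If $\rho$ satisfies (M) and is Lipschitz, then $\mathfrak R_\rho(S,A,H,K)\le C'(SAH\log K)^{C'}\sqrt K$ for some $C'$.*

*Proof.* **Upper bounds.** Assume (M) and take $n=\lceil c^{-1}\log K\rceil$. Then $K\omega_{\rm mom}(n)\le C$ and $M=O(\log K)$. Choose a constant $\lambda$ with $e^{4\lambda M}\le K^\theta$. Then $J$ is constant and $\Xi\le C'(SAH)^{C'}K^{2\theta}$.

Lemma A.1 and Proposition 3.1 give
$$K\omega_{\rm Hel}\big(\sqrt{\Xi/K}\big)\le4(1+6\sqrt\Xi)\,\mathfrak R^{\rm MAB}_\rho(K),\qquad\mathfrak R^{\rm MAB}_\rho(K)\ge\sqrt K/48.$$
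So (1) follows from the first bound of Theorem 4.1. The Lipschitz claim follows from the second bound with $\theta=\frac12$. If (H) also holds, the first bound with $\theta=\frac14$ is $\mathrm{poly}(SAH)K^{1-c/4}+O(1)$. Applying this to every $\rho_B$ proves sufficiency.

**Necessity.** Suppose $\rho$ is learnable. Proposition 3.1 gives (H) for every $B$. Fix $B$. Then $\rho_{2B}$ is Hölder and has regret at most $C_1(SAH)^{C_1}K^{1-c_1}$ for some $C_1,c_1>0$. Let $c$ be its constant in Theorem 3.2, and fix $m\ge2$ with $c\,c_1m\ge2C_1$.

For large $n$, take $A=\lceil e^{n/m^2}\rceil$, so that $Q=e^{n/m}$, and take $K=\lfloor Q^c\rfloor$. Let $g$ be the $\rho_{2B}$-gap of any two distributions on $[\frac14,\frac34]$ that share $n$ moments. By Theorem 3.2, either $g<Q^{-c}$ or
$$c\,g^{4+2/\alpha}=O(Q^{C_1/m-c\,c_1})=O(Q^{-c\,c_1/2}).$$
In both cases $g\le e^{-\Omega(n)}$. Since $\rho_{2B}(\frac14+\frac X2)=\frac14+\frac12\rho_B(X)$, this is (M) for $\rho_B$. ∎

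**Corollary 5.2.** *The expectation is the only coherent risk measure that is learnable from returns. It is also the only Lipschitz, positively homogeneous one. Every other Hölder member of these two classes has constants $c,C>0$ such that, for all large $H$,*
$$\mathfrak R_\rho(H+2,\,2,\,H,\,K)\ge KH^{-C}\quad\text{whenever }K\le2^{cH}.$$

*Proof.* The expectation satisfies (H) and (M), and the others violate (M) by Theorem 3.3. For the last claim, apply Theorem 3.2 with $A=2$, $m=H-1$ and $n=m^2$. Then $Q=2^m$, and Theorem 3.3 supplies $g=\Omega(m^{-4})$. ∎

**Examples.** Corollary 5.2 covers CVaR at every $\tau<1$ and all the objectives of Bastani et al. (2022) other than the mean.

On the other side, let $u$ be a real-analytic utility with $u(0)=0$. Polynomials approximate $u$ at a geometric rate on bounded intervals. Hence the optimized certainty equivalent $\max_b\{b+\mathbb Eu(X-b)\}$, for $u$ increasing and concave with $u'(0)=1$, is Lipschitz and satisfies (M). So is the shortfall risk, the root $b$ of $\mathbb Eu(X-b)=0$, when $u'>0$. These have $\widetilde O(\sqrt K)$ regret, as do their finite maxima, minima and averages.

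Homogeneity alone is not an obstacle. The root of $\mathbb E(X-b)^3=0$ is homogeneous, $\frac13$-Hölder and a function of three moments, so it is learnable.

## 6 Concluding Remarks

We have shown that learning from returns either preserves the bandit exponent of a risk measure or rules out polynomial learning. Coherent risk aversion always falls in the second case. Guarantees like those of WKS therefore depend on information about the individual rewards.

Three questions remain. Moment-UCB is not computationally efficient. Theorem 3.2 uses a range twice as long as that of the moment-matched pair, which is why Theorem 5.1 quantifies over all $B$; for homogeneous risk measures this makes no difference. Finally, we do not know whether the factor $K^\theta$ in (1) is needed when $\rho$ is not Lipschitz.

# Appendices

## A Auxiliary Lemmas

We use three standard results. For the first two, see Borwein and Erdélyi (1995).

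- **Markov's inequality.** A polynomial of degree $n$ bounded by $1$ on an interval of length $l$ has $|p'|\le2n^2/l$ there.
- **Bernstein's growth bound.** If $\deg p\le n$ and $|p|\le1$ on $[0,1]$, then $|p(w)|\le|\xi|^n$ for complex $w$, where $\xi+\xi^{-1}=4w-2$ and $|\xi|\ge1$. In particular, $|p(w)|\le(4|w|+3)^n$.
- **Elliptical potential** (Abbasi-Yadkori et al., 2011, Lemma 11). If $x_1,\dots,x_K\in\mathbb R^d$ have norm at most $X$ and $V_k=\mu I+\sum_{i<k}x_ix_i^\top$, then $\sum_k\min\{1,\|x_k\|^2_{V_k^{-1}}\}\le2d\log(1+KX^2/\mu)$.

**Lemma A.1.** *For $s,t>0$, we have $\omega_{\rm Hel}(s)\le(1+2s/t)\,\omega_{\rm Hel}(t)$ and $\omega_{\rm Hel}(t)\ge\min\{t,1\}/4$.*

*Proof.* Square roots of densities lie on a unit sphere. The shorter great-circle arc between two of them at distance at most $s$ consists of nonnegative functions and has length at most $2s$. Cut it into $\lceil2s/t\rceil$ equal pieces to get the first claim. For the second, apply the first to $\delta_0$ and $\delta_1$, whose distance is $\sqrt2$ and whose risks differ by $1$. ∎

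## B Proofs for Lower Bounds

### B.1 Proof of Proposition 3.1

Let $\mathrm{Hel}(F,G)\le1/(3\sqrt K)$, and consider the bandits $(F,G)$ and $(G,F)$. Draw $K$ rewards per arm in advance. The squared Hellinger distance is subadditive over products, so the two arrays are within total variation $\sqrt2/3<\frac12$. In each episode, the probabilities of pulling the worse arm in the two bandits thus sum to at least $\frac12$. One bandit therefore has regret at least $\frac K4|\rho(F)-\rho(G)|$. ∎

### B.2 Proof of Theorem 3.2

Put $\zeta=Q^{-1/100}$. Since $Q^{-c}\le g\le\frac12$, taking $c$ small and $C$ large makes $\zeta$ smaller than any prescribed constant times any prescribed power of $g$. We use this several times. Extend $\rho$ from distributions on $[0,1]$ to finite signed measures on $\mathbb R$ by
$$\bar\rho(\nu)=\inf_F\{\rho(F)+C_0\|\nu-F\|_1^\alpha\},$$
where $F$ ranges over distributions on $[0,1]$. The extension obeys the same Hölder bound.

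**Step 1: Hiding one wave.** Let $\ell=\lfloor n/(128m)\rfloor$ and $w=1/(16m)$. Since $m\le n/m$ and $n/m\ge\log Q$ is large, we have $\ell\ge1$ and $m^24^{1-\ell}\le\zeta$.

Let $f$ be the probability density proportional to $\mathrm{sinc}^{2\ell}(32mx)$, where $\mathrm{sinc}\,t=\sin t/t$. Its Fourier transform vanishes outside $[-n/2,n/2]$. Its mass outside $[-w,w]$ is at most $4^{1-\ell}$, because
$$\int_{|t|>2}\mathrm{sinc}^{2\ell}t\,dt\le\frac{4^{1-\ell}}{2\ell-1},\qquad\int_{|t|\le\ell^{-1/2}}\mathrm{sinc}^{2\ell}t\,dt\ge\frac4{3\sqrt\ell}.$$
Set $f_1=\dots=f_{m-1}=f$, $f_m=f*\mathrm{Unif}[\frac18,\frac78]$ and $\chi=f_1*\cdots*f_m$. Then
$$\tfrac34\chi\le1,\qquad\tfrac34\chi\ge1-\zeta\ \text{ on }[\tfrac3{16},\tfrac{13}{16}],\qquad\int_{\mathbb R\setminus[0,1]}\chi\le\zeta.\tag{2}$$

Given a frequency $\Omega>n$, a phase $\varphi$ and an amplitude $b\in[0,1/e]$, define
$$f_h^+(x)=f(x)\sum_{|j|<m}\Big(1-\frac{|j|}m\Big)e^{ij\Omega x}\quad(h<m),\qquad f_m^+(x)=f_m(x)\Big(1+\frac{b\cos(\Omega x+\varphi)}{(1-1/m)^{m-1}}\Big).$$
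The first multiplier is the Fejér kernel. Both multipliers take values in $[0,m]$, and their nonconstant terms integrate to zero against $f_h$. So each $f_h^+$ is a probability density.

If $u$ and $v$ have Fourier transforms supported in $[-n/2,n/2]$, then
$$(ue^{ij\Omega x})*(ve^{ij'\Omega x})=\mathbf 1\{j=j'\}\,(u*v)\,e^{ij\Omega x}.$$
It follows that
$$f_1^+*\cdots*f_m^+=\chi\cdot\big(1+b\cos(\Omega x+\varphi)\big).\tag{3}$$
If one or more factors $f_h^+$ are replaced by $f_h$, only the terms with $j=0$ survive, and the convolution is exactly $\chi$.

**Step 2: Finding a wave that improves $\rho$.** Convolve the two given distributions with the triangular density on $[-g/8,g/8]$. This gives continuous densities $F,G$ supported on $[\frac3{16},\frac{13}{16}]$, which we label so that $\rho(F)-\rho(G)\ge3g/4$. On $[0,1]$,
$$F-G=\sum_{j\ge1}b_j\cos(2\pi jx+\varphi_j),\qquad0\le b_j\le4\min\{1,(\pi jg/8)^{-2}\}.$$
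Hence $\sum_jb_j\le21/g$ and $\sum_{j>N}b_j\le26/(g^2N)$. For $2\pi j\le n$, moment matching and Taylor's theorem around $\frac12$ give $b_j\le4(n/4)^{n+1}/(n+1)!$. These low-frequency coefficients sum to at most $n(e/4)^n\le\zeta$.

Let $p=c_2g^{1/\alpha}\le\frac14$, with $c_2$ so small that $C_0(5p)^\alpha\le g/8$. Put $N=\lceil104/(g^2p)\rceil$ and $T=\lceil42/(gp)\rceil$. Let $\psi$ be the sum of the terms with $n/2\pi<j\le N$. Then $|\psi-(F-G)|\le p/2$ on $[0,1]$, and $|\psi|\le21/g$ on $\mathbb R$. Define
$$\nu_{\rm start}=(1-2p)G+2p\chi,\qquad\nu_{\rm end}=\nu_{\rm start}+\tfrac34(1-2p)\chi\psi.$$
We have $\|\nu_{\rm start}-G\|_1\le4p$. By (2),
$$\|\nu_{\rm end}-F\|_1\le4p+p/2+2\zeta+21\zeta/g\le5p.$$
Therefore $\bar\rho(\nu_{\rm end})-\bar\rho(\nu_{\rm start})\ge g/2$.

Move from $\nu_{\rm start}$ to $\nu_{\rm end}$ in $T$ passes. Each pass adds, one at a time, a $1/T$ fraction of each wave. Every move has the form
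$$\nu'=\nu+p\,b\,\chi\cos(\Omega x+\varphi),\qquad\Omega>n,\quad0\le b\le3/(Tp)\le1/e.$$
There are at most $TN$ moves. Fix one for which
$$\kappa:=\bar\rho(\nu')-\bar\rho(\nu)\ge\frac g{2TN}\ge c_3g^{4+2/\alpha},$$
where $c_3>0$ depends only on $C_0$ and $\alpha$.

We next separate a background distribution from $\nu$. On $[0,1]$ we have $\frac34\chi\psi\ge-G-\frac p2\chi$. An incomplete pass contributes at most $\frac{21}{gT}\chi\le\frac p2\chi$ in absolute value. Hence $\nu-p\chi\ge0$ on $[0,1]$. This measure has total mass $1-p$, and by (2) its variation outside $[0,1]$ is at most $21\zeta/g$. Restricting and renormalizing it gives a distribution $W$ on $[0,1]$ with
$$\|\nu-(1-p)W-p\chi\|_1\le42\zeta/g.\tag{4}$$

**Step 3: The MDP.** The initial state pays $0$. With probability $1-p$ it leads to a state that pays a reward drawn from $W$. Otherwise it leads to a chain of $m$ states. Both branches end in a sink that pays $0$, and no transition depends on the action. Thus $S=m+3$ and $H=m+1$.

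Fix a secret $a^\star\in[A]^m$. At the $h$-th chain state, draw from $f_h^+$ if the action is $a^\star_h$, and from $f_h$ otherwise. The reward is obtained from the draw as follows:

- For $h<m$, clip to $[-w,w]$ and add $w$.
- For $h=m$, clip to $[\frac18-w,\frac78+w]$ and subtract $(m-1)w$.

The rewards are nonnegative, their sum is at most $\frac{15}{16}$, and the shifts cancel. Clipping occurs with probability at most $m^24^{1-\ell}\le\zeta$.

A policy selects one action sequence for the chain. By (3) and (4), its return distribution is within $43\zeta/g$ of $\nu'$ if it selects $a^\star$, and within $43\zeta/g$ of $\nu$ otherwise. Every wrong sequence therefore has regret at least $\kappa-2C_0(43\zeta/g)^\alpha\ge\kappa/2$.

**Step 4: The secret stays hidden.** Run the learner on the null MDP, which always uses $f_h$. Some sequence $a^\star$ has probability at most $K/A^m$ of ever being selected. Plant this secret. For any other sequence, the observations of one episode in the two MDPs are within total variation $2\zeta$. Coupling the two runs, the learner selects $a^\star$ in the planted MDP with probability at most $K/A^m+2K\zeta\le\frac12$. Its expected regret is at least $K\kappa/4$. ∎

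### B.3 Proof of Theorem 3.3

We first claim that there is a $C_1\ge1$ such that, for $F$ on $[a,b]$ and $t\in[0,1]$,
$$0\le\rho((1-t)F+t\delta_b)-\rho(F)\le C_1t(b-a).\tag{5}$$
The lower bound is monotonicity. In the Lipschitz case, the upper bound follows by rescaling.

In the coherent case, let $t=j/N$ and $X\sim F$, and let $I$ be independent of $X$ and uniform on $\mathbb Z_N$. Put $X_i=b$ if $I\in\{i+1,\dots,i+j\}$, and $X_i=X$ otherwise. Each $X_i$ has law $(1-t)F+t\delta_b$. Their average is $(1-t)X+tb\le X+t(b-a)$. Concavity gives (5) with $C_1=1$, and monotonicity in $t$ extends it to irrational $t$.

Choose $Z$ on $[-1,0]$ with $g:=|\rho(Z)-\mathbb EZ|\in(0,1]$, and set $T=48C_1n^2/g$. On polynomials of degree at most $n$, define $\Lambda(p)=\mathbb Ep(Z)-p(\mathbb EZ)$.

Suppose $|p(x)|\le1+x$ on $[0,T]$, and write $p(x)=p(0)+xu(x)$. Then $|u|\le3$ on $[1,T]$. Let $U=\sup_{[-1,T]}|u|$. Markov's inequality gives $U\le3+4n^2U/T$, so $U\le6$ and $|u'|\le12n^2/T$ on $[-1,T]$. Since $\Lambda$ vanishes on affine functions,
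$$|\Lambda(p)|=\big|\Lambda\big(x(u(x)-u(0))\big)\big|\le24n^2/T=g/(2C_1).$$

The dual unit ball of the norm $\sup_{[0,T]}|p(x)|/(1+x)$ is the convex hull of the functionals $\pm\delta_x/(1+x)$. So $\Lambda$ is represented by a finitely supported signed measure $\nu$ on $[0,T]$ with $\int(1+x)\,d|\nu|\le g/(2C_1)$. The measures $\mathrm{Law}(Z)+\nu^-$ and $\delta_{\mathbb EZ}+\nu^+$ have the same mass and the same first $n$ moments. Normalize them to distributions $F$ and $G$.

Add the atoms of $\nu^-$, or of $\nu^+$, from left to right, applying (5) each time. This shows that $\rho(F)-\rho(Z)$ and $\rho(G)-\mathbb EZ$ both lie in $[0,g/2]$. Thus $|\rho(F)-\rho(G)|\ge g/2$. Mapping $[-1,T]$ affinely onto $[0,1]$ gives $\omega_{\rm mom}(n)\ge g^2/(98C_1n^2)$. ∎

## C Proofs for Moment-UCB

Here "poly" denotes a quantity at most $(SAHMJ)^C$ for an absolute constant $C$. Since $\log K\le M$, both $L$ and $\gamma$ are poly. Also $\gamma\ge SA$.

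### C.1 From Divergence to Risk

The elements of $\mathcal Q$ are the polynomials of degree at most $M$ in $v=(e^{\lambda y}-1)/(e^\lambda-1)$ that are bounded by $1$ for $v\in[0,1]$.

**Lemma C.1.**

(i) *The coefficients of every $q\in\mathcal Q$ satisfy $|c_j|\le(9/\lambda)^M$.*

(ii) *Every polynomial $p$ with $\deg p\le n$ and $|p|\le\frac12$ on $[0,1]$ is within $1/(2K)$ of some $q\in\mathcal Q$, uniformly on $[0,1]$.*

(iii) *If $q\in\mathcal Q$, $\varepsilon>0$ and $Fq^2\le\varepsilon$, then $D(F,G)\ge\frac\varepsilon4\min\{1,(Gq-Fq)^2/\varepsilon^2\}$.*

*Proof.* (i) View $q$ as a polynomial in $t=e^{\lambda y}$. On the circle $|t|=1$ we have $|v|\le2/\lambda$. Apply the growth bound and Cauchy's estimate.

(ii) The function $y(v)=\lambda^{-1}\log(1+(e^\lambda-1)v)$ is analytic on $|v|\le2$, with modulus at most $3$. So $|p(y(v))|\le\frac12 15^n$ there. Truncating its Taylor series at degree $M$ leaves an error of at most $\frac12 15^n2^{-M}\le1/(2K)$ on $[0,1]$.

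(iii) Use the test function $\pm\frac12\min\{1,|Gq-Fq|/\varepsilon\}\,q$. ∎

**Lemma C.2.** *For distributions $F,G$ on $[0,1]$ and $\varepsilon=D(F,G)+1/K$,*
$$|\rho(F)-\rho(G)|\le\omega_{\rm mom}(n)+2\,\omega_{\rm Hel}(8\sqrt\varepsilon).$$

*Proof.* By Lemma C.1(ii), $Gp-Fp-Fp^2\le2\varepsilon$ whenever $\deg p\le n$ and $\|p\|_\infty\le\frac12$. For an arbitrary nonzero $p$ of degree at most $n$, apply this to $tp$ with $t=\min\{1/(2\|p\|_\infty),\sqrt\varepsilon/\|p\|_{L^2(F)}\}$. This gives
$$Gp-Fp\le3\sqrt\varepsilon\,\|p\|_{L^2(F)}+4\varepsilon\|p\|_\infty.$$
Apply the Hahn–Banach theorem to the subspace $\{(p,p)\}$ of $L^2(F)\oplus C[0,1]$. We obtain a function $f$ with $\|f\|_{L^2(F)}\le3\sqrt\varepsilon$ and a signed measure $\nu$ with $\|\nu\|_1\le4\varepsilon$, such that $Gp-Fp=F(fp)+\nu p$ for all these $p$. So the positive measures
$$F_1=(1+f)^+F+\nu^+,\qquad G_1=G+(1+f)^-F+\nu^-$$
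have the same moments of orders $0,\dots,n$. Since $(1+f)^-\le f^2/4$, their common mass lies in $[1,1+7\varepsilon]$.

Adding or removing mass $t$ moves a measure by at most $\sqrt t$ in Hellinger distance. Also $|\sqrt{(1+f)^+}-1|\le|f|$. After normalization, $F_1$ is therefore within $(3+2+\sqrt7)\sqrt\varepsilon$ of $F$, and $G_1$ is within $2\sqrt{7\varepsilon}$ of $G$. Both distances are at most $8\sqrt\varepsilon$, and the triangle inequality finishes the proof. ∎

### C.2 The High Probability Good Event

Write $F_z^\star=F_z^{R^\star}$.

**Lemma C.3.** *There is an $R^\circ\in\mathcal R$ such that every path $z$ admissible for $R^\star$ is admissible for $R^\circ$. Moreover, for such paths, $F_z^\circ=F_z^{R^\circ}$ satisfies $|F^\circ_zf-F^\star_zf|\le1/K$ for all $q\in\mathcal Q$ and $f\in\{q,q^2\}$.*

*Proof.* By Carathéodory's theorem, each $R^\star(s,a)$ can be replaced by a distribution on at most $2M+1$ points of its support with the same $\mathbb Ee^{j\lambda r}$ for $j\le2M$. This leaves $F_zf$ unchanged.

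Round the masses to multiples of $\eta$, keeping their sum equal to $1$. This changes $F_zf$ by at most $3HM\eta$. Then round the locations down. By Markov's inequality $f$ is $9M^2$-Lipschitz on $[0,1]$, so this costs at most $9HM^2\eta$. The total is at most $1/K$, and every step preserves admissibility. ∎

**Lemma C.4.** *With probability at least $1-2/K$, for all $k$ we have $P^\star\in\mathcal P_k$, $R^\circ\in\mathcal R_k$ and*
$$\sum_{i<k}D(F_{z_i}^\circ,F_{z_i}^{R'})\le2\gamma\quad\text{for all }R'\in\mathcal R_k.\tag{6}$$

*Proof.* Apply Bernstein's inequality to each transition probability $p$ and each sample size $N\le HK$. With probability at least $1-1/K$, we always have $|\hat p-p|\le\sqrt{2pL/N}+L/N$. Treating $p\ge L/N$ and $p<L/N$ separately gives $|\sqrt{\hat p}-\sqrt p|\le3\sqrt{L/N}$. Hence $P^\star\in\mathcal P_k$.

Now fix $R,R'$ and let $\xi_i=q_i(Y_i)+\frac12q_i(Y_i)^2$. Given the past and $z_i$, the return $Y_i$ has law $F^\star_{z_i}$. So $\xi_i$ lies in an interval of length $2$ and has conditional variance at most $\frac94F^\star_{z_i}q_i^2$. Use $e^x\le1+x+x^2$ for $|x|\le1$, and apply Ville's inequality to the exponential supermartingales with parameters $\pm\frac29$. After a union bound over pairs, with probability at least $1-1/K$,
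$$\Big|\sum_{i<k}\big(\xi_i-F^\star_{z_i}(q_i+\tfrac12q_i^2)\big)\Big|\le\tfrac12\sum_{i<k}F^\star_{z_i}q_i^2+\gamma-2$$
for all $k,R,R'$. Therefore
$$\sum_{i<k}\big(F^{R'}_{z_i}q_i-F^\star_{z_i}q_i-F^\star_{z_i}q_i^2\big)-(\gamma-2)\le T_k(R,R')\le\sum_{i<k}\big(F^{R'}_{z_i}q_i-F^\star_{z_i}q_i\big)+\gamma-2.$$
By Lemma C.3, the upper bound with $R'=R^\circ$ gives $R^\circ\in\mathcal R_k$. The lower bound with $R=R^\circ$ gives (6). ∎

Let $\mathcal E_k$ be the event that the conclusions of Lemma C.4 hold for episodes $1,\dots,k$. It is determined before episode $k$ is played.

### C.3 Key Lemma

Let $\widetilde F^k_z=F_z^{R_k}$ if $z$ is admissible for $R_k$, and $\widetilde F_z^k=F_z^\circ$ otherwise. Put $\Delta_k=D(F^\circ_{z_k},\widetilde F^k_{z_k})$.

Let $x_k\in\mathbb R^{SA}$ be the vector of visit counts of $z_k$. Set $\Sigma_k=I+\sum_{i<k}x_ix_i^\top$ and $\beta=\lambda M$. Call episode $k$ *familiar* if $\|x_k\|^2_{\Sigma_k^{-1}}\le e^{-4\beta}/(9\gamma)$.

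**Lemma C.5.** *At most $\mathrm{poly}\cdot e^{4\beta}$ episodes are unfamiliar,* and
$$\sum_{k\text{ familiar}}\mathbf 1_{\mathcal E_k}\Delta_k\le\mathrm{poly}\cdot(SA)^J.$$

*Proof.* The first claim follows from the elliptical potential bound, since $\|x_k\|\le H$. For the second, consider only episodes $k$ for which $\mathcal E_k$ holds.

**Crude estimates.** For $1\le j\le M$, define $u_{k,j}\in[-\beta,\beta]^{SA}$ by
$$u_{k,j}(s,a)=\log\mathbb E_{r\sim R_k(s,a)}e^{j\lambda r}-\log\mathbb E_{r\sim R^\circ(s,a)}e^{j\lambda r}.$$
Let $\mu_{i,j}=F^\circ_{z_i}e^{j\lambda y}\in[1,e^\beta]$. By independence of the rewards,
$$F^{R_k}_{z_i}e^{j\lambda y}=\mu_{i,j}\exp\langle x_i,u_{k,j}\rangle.\tag{7}$$
Apply Lemma C.1(iii) with $q=e^{j\lambda y-\beta}$ and $\varepsilon=1$. Since the logarithm is $1$-Lipschitz on $[1,\infty)$, for $i<k$ we get
$$\langle x_i,u_{k,j}\rangle^2\le4e^{2\beta}D(F^\circ_{z_i},F^{R_k}_{z_i}).$$
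By (6), $\|u_{k,j}\|_{\Sigma_k}^2\le SA\beta^2+8\gamma e^{2\beta}\le9\gamma e^{2\beta}$. Since $\Sigma_k\succeq\Sigma_i$, Cauchy–Schwarz gives
$$|\langle x_i,u_{k,j}\rangle|\le e^{-\beta}\quad\text{for every familiar }i\le k.\tag{8}$$

**Witnesses.** Fix $\varepsilon\in[1/K,2]$, and let $I_\varepsilon$ be the set of familiar episodes with $\Delta_k>\varepsilon$. For $i\in I_\varepsilon$, the path $z_i$ is admissible for $R_i$. Take the function $q$ attaining $\Delta_i$ and multiply it by $\min\{1,(\varepsilon/F^\circ_{z_i}q^2)^{1/2}\}$. Call the result $q_i=\sum_jc_{i,j}e^{j\lambda y}$.

For $i\le k$ in $I_\varepsilon$, let $b_{ik}=F^{R_k}_{z_i}q_i-F^\circ_{z_i}q_i$. The scaling ensures $F^\circ_{z_i}q_i^2\le\varepsilon$. Together with Lemma C.1(iii) and (6), it gives
$$b_{kk}\ge\varepsilon,\qquad\sum_{i\in I_\varepsilon,\ i<k}\min\{1,b_{ik}^2/\varepsilon^2\}\le8\gamma/\varepsilon.\tag{9}$$

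**Linearization.** By (7), $b_{ik}=\sum_{j=1}^Mc_{i,j}\mu_{i,j}(e^{\langle x_i,u_{k,j}\rangle}-1)$. Truncate each exponential at order $J$. The truncated sum equals $\langle w_i,\Theta_k\rangle$, where
$$w_i=\big(c_{i,j}\mu_{i,j}\,x_i^{\otimes t}/t!\big)_{j,t},\qquad\Theta_k=\big(u_{k,j}^{\otimes t}\big)_{j,t},\qquad1\le j\le M,\ 1\le t\le J.$$
These vectors have dimension $d\le MJ(SA)^J$. By (8), Lemma C.1(i) and the choice of $J$,
$$|b_{ik}-\langle w_i,\Theta_k\rangle|\le M(9/\lambda)^Me^{\beta}e^{-(J+1)\beta}\le M16^{-M}\le(16K)^{-3}.\tag{10}$$
The entries of $w_i$ are at most $(9/\lambda)^Me^\beta H^J$ in absolute value, and those of $\Theta_k$ are at most $M^J$. So all these vectors have norm at most some $X\ge1$ with $\log X\le\mathrm{poly}$.

**Counting.** Assign the elements of $I_\varepsilon$, in increasing order, to $\lfloor8\gamma/\varepsilon\rfloor+1$ buckets. By (9), each $k$ can be placed in a bucket whose current members satisfy $\sum_i\min\{1,b_{ik}^2/\varepsilon^2\}<1$, and hence $\sum_ib_{ik}^2<\varepsilon^2$. By (10), these members satisfy
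$$\sum_i\langle w_i,\Theta_k\rangle^2\le3\varepsilon^2,\qquad\text{while}\qquad\langle w_k,\Theta_k\rangle\ge\varepsilon/2.$$
Let $V=(\varepsilon/X)^2I+\sum_iw_iw_i^\top$, summed over the same members. Then $\|\Theta_k\|_V\le2\varepsilon$, so $\|w_k\|_{V^{-1}}\ge\frac14$. By the elliptical potential bound, each bucket has at most $32d\log(1+K^3X^4)$ members.

Therefore $|I_\varepsilon|\le\mathrm{poly}\cdot(SA)^J/\varepsilon$. The sum in the lemma is at most $1+\int_{1/K}^2|I_\varepsilon|\,d\varepsilon$, which proves the claim. ∎

### C.4 Proof of Theorem 4.1

**Transitions.** Let $\alpha_k$ be the Hellinger distance between the path distributions of $\pi_k$ under $P_k$ and under $P^\star$. Interpolate between them by using $P^\star$ for the first $h$ transitions and $P_k$ afterwards. On $\mathcal E_k$, the triangle inequality and Cauchy–Schwarz give
$$\alpha_k^2\le H\sum_{h=1}^H\mathbb E\big[36SL/N_k(s_{h,k},a_{h,k})\,\big|\,\text{past}\big].$$
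The $j$-th episode that visits a given pair does so at most $H$ times and has $N_k\ge\max\{1,j-1\}$. Hence $\sum_{k,h}1/N_k(s_{h,k},a_{h,k})\le SAH(2+\log K)$. It follows that $\mathbb E\sum_k\mathbf 1_{\mathcal E_k}\alpha_k^2\le\mathrm{poly}$.

**One episode.** Let $\pi^\star$ be optimal and let $\bar\Delta_k=\mathbb E[\Delta_k\mid\text{past}]$. Let $G_k$ be the mixture of the $\widetilde F_z^k$ over paths $z$ generated by $\pi_k$ under $P^\star$. On $\mathcal E_k$, consider the chain
$$F^{\pi^\star},\quad F^{P^\star,R^\circ,\pi^\star},\quad F^{P_k,R_k,\pi_k},\quad G_k,\quad F^{P^\star,R^\circ,\pi_k},\quad F^{\pi_k}.$$
Its five links are controlled as follows:

- The first and fifth have divergence at most $1/K$, by Lemma C.3.
- Across the second, $\rho$ drops by at most $1/K$, by optimism.
- The third has Hellinger distance at most $\alpha_k$, since its two ends apply the same kernel $z\mapsto\widetilde F_z^k$ to the two path distributions.
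- The fourth has $D(F^{P^\star,R^\circ,\pi_k},G_k)\le\bar\Delta_k$, by convexity.

Put $\sigma_k^2=\alpha_k^2+64(\bar\Delta_k+2/K)$. By Lemma C.2, the regret of episode $k$ is at most
$$3\omega_{\rm mom}(n)+7\omega_{\rm Hel}(\sigma_k)+1/K.$$

**Summing.** Lemma C.5, the bound $\Delta_k\le2$ and the transition bound give $\mathbb E\sum_k\mathbf 1_{\mathcal E_k}\sigma_k^2\le\Xi$. Let $t=\sqrt{\Xi/K}$. Lemma A.1 and Cauchy–Schwarz give
$$\mathbb E\sum_k\mathbf 1_{\mathcal E_k}\omega_{\rm Hel}(\sigma_k)\le\big(K+2\sqrt{K\Xi}/t\big)\,\omega_{\rm Hel}(t)=3K\omega_{\rm Hel}(t).$$
The optimization errors and the failure event add at most $3\le12K\omega_{\rm Hel}(t)$. This proves the first bound.

**The Lipschitz case.** Insert one more link after $G_k$, replacing $\widetilde F_z^k$ by $F_z^\circ$ on every path that would make episode $k$ unfamiliar. This changes $\rho$ by at most $2C_0$ times the conditional probability of such a path. By Lemma C.5, the total expected cost is at most $2C_0\Gamma e^{4\lambda M}$.

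Only familiar paths now contribute to $\bar\Delta_k$, so the preceding argument applies with $\Gamma(SA)^J$ in place of $\Xi$. Since $\omega_{\rm Hel}(t)\le2C_0t$, the second bound follows. ∎
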